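# On the Stochastic Complexity of Wide Threshold Networks Learning Unrealizable Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meir and Merhav (1995) bounded the stochastic complexity of a classification problem by its high-temperature approximation. They asked whether, for unrealizable rules in the thermodynamic limit, this bound becomes tight as the number $\alpha$ of examples per weight grows. We show that it need not. We consider one hidden layer of $K$ threshold units of fan-in $N$, with Gaussian inputs, uniform priors on the weight directions and Gaussian priors on the other parameters, where $K\to\infty$ at most polynomially in $N$. For fully connected networks, and rules that functions of $O(K)$ half-spaces cannot tell from a fixed noisy rule, we find the limiting stochastic complexity at every $\alpha$ and every inverse temperature $\beta<\infty$. It does not depend on $\alpha$. When the rule is membership in a certain ball and $K=o(N)$, the free energy per example is $\frac12\tanh(\beta/2)$, whereas the bound gives $\beta/4$. For tree networks with $d=NK$ weights, the bound is tight for all rules exactly when the sample size grows faster than $d\log\log K$. For a tree learning a noisy perceptron we obtain the whole crossover at this scale. If the hidden thresholds of the tree are removed, $\alpha\to\infty$ suffices.

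**Keywords:** stochastic complexity, unrealizable rules, thermodynamic limit, threshold networks

## 1. Introduction

This paper concerns the description length of the labels of a random sample, when they are encoded with a class of classifiers none of which produced them. The relevant code length is the stochastic complexity of Rissanen (1986). Meir & Merhav (1995) bounded its expectation from above by replacing the empirical error of every hypothesis by its expected error. They proved this *thermodynamic bound* asymptotically tight for a fixed class of finite VC dimension. In the thermodynamic limit, where the number of weights $d$ and the sample size $n=\alpha d$ grow together, they obtained tightness as $\alpha\to\infty$ for realizable rules, and left the unrealizable case open.

If the VC dimension is $O(d)$, standard uniform convergence bounds show that the gap is $O(\alpha^{-1/2})$. This covers networks of bounded width, and in particular the perceptron, for whose random-pattern version an exact free energy formula has recently been given (OpenAI, 2026). The question is therefore one about wide networks. For these, statistical mechanics provides predictions when student and teacher are matched (Barbier, et al., 2025).

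Bayesian learning under misspecification is known to go wrong in other settings. Grünwald & Langford (2007) and Zhu, et al. (2026) design classes and priors for which it is inconsistent. Grünwald & van Ommen (2017) trace such failures to the fact that a mixture can compress better than any of its components. The closest result for networks is that of Harel, et al. (2024). They study binary-weight threshold networks of depth at least 16, large enough to interpolate the sample, and show that a random interpolator of labels flipped at rate $\nu$ has error close to $2\nu(1-\nu)$. These works do not determine the behavior of an ordinary network with arbitrarily many examples per weight.

Our aim is to do so for one hidden layer and an ordinary prior. For a broad family of rules, the stochastic complexity of the fully connected network turns out to equal the log-loss of the best *mixture* of networks, at every $\alpha$. The thermodynamic bound gives the log-loss of the best *single* network. The difference is caused by the hidden thresholds, although they are a vanishing fraction of the parameters. For the tree architecture we also determine the sample size at which the difference disappears.

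Section 2 describes the models, and section 3 gives two general bounds. The exact limit is derived in section 4. Section 5 treats the crossover in tree networks, and section 6 the choice of temperature. Section 7 lists what remains open. Examples of rules are verified in Appendix A, and a Gaussian decoupling lemma is proved in Appendix B.

## 2. Definitions and Models

The examples $(x_i,y_i)$, $i\le n$, are independent copies of a pair $(x,y)$, where $x$ is a standard Gaussian vector and $y=\pm1$. The *rule* is the law of $y$ given $x$. It may be deterministic and may depend on the dimension. The hypotheses are the networks

$$h(x)=\operatorname{sgn}\Big(a_0+\sum_{k=1}^K a_k\,1\{w_k\cdot x>b_k\}\Big),\qquad \|w_k\|=1 .$$

There are two architectures, each with $d=NK$ first-layer weights.

- **Fully connected.** Here $x\in\mathbb R^N$, and every unit sees all of $x$.
- **Tree.** Here $x\in\mathbb R^{NK}$, and $w_k$ is supported on the $k$th block of $N$ coordinates.

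Under the prior $P$ all parameters are independent, each $w_k$ is uniform on its sphere, and the $a_k$ and $b_k$ are standard normal.

Let $\Lambda(h)$ be the number of errors of $h$ on the sample, and $\bar\lambda(h)$ its error probability. Fix $0<\beta<\infty$ and put $z_\beta=1+e^{-\beta}$ and $\tau=\tanh(\beta/2)$. The likelihood of a label is

$$e^{-\beta 1\{y\ne h(x)\}}/z_\beta=(1+\tau yh(x))/2 .$$

The free energy and the stochastic complexity per example are

$$F_n(\beta)=-\frac1nE\log\int dP(h)\,e^{-\beta\Lambda(h)},\qquad S_n(\beta)=F_n(\beta)+\log z_\beta .$$

The thermodynamic bound is

$$S_n(\beta)\le U_n(\beta):=-\frac1n\log\int dP(h)\,e^{-\beta n\bar\lambda(h)}+\log z_\beta . \tag{1}$$

All limits are taken along sequences with $N,K\to\infty$, $K\le N^c$ for some fixed $c$, and $\liminf n/d>0$, for which

$$R=\lim\frac{d\log\log K}{2n}\in[0,\infty] \tag{2}$$

exists. The thermodynamic limit $n/d\to\alpha\in(0,\infty)$ has $R=\infty$. We write $H$ for the binary entropy in nats, $\Phi$ for the normal distribution function, and $\bar\Phi=1-\Phi$.

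To obtain a limit, the rules must converge in some sense. Regard $x$ as the beginning of an infinite standard Gaussian sequence $x^{(1)},x^{(2)},\dots$. Let $\mathcal G_j$ be the set of functions with values in $[-1,1]$ that depend on $x$ only through the indicators of $j$ half-spaces.

ASSUMPTION A. There is a fixed function $m$ of the Gaussian sequence, with $|m|\le1$, such that for every fixed $j$

$$\sup_{\psi\in\mathcal G_{jK}}\big|E[y\psi]-E[m\psi]\big|\to0 .$$

This holds trivially for noisy labels with $E[y\mid x]=m$, where $m$ depends on finitely many coordinates. It also holds for deterministic rules, as shown in Appendix A. One example, for the fully connected network with $K=o(N)$, is the *ball rule*

$$y=\operatorname{sgn}\Big(x^{(1)}+\frac{\|x\|^2-N}{\sqrt{2N}}\Big),\qquad m=2\Phi(x^{(1)})-1 . \tag{3}$$

In fact, if $K$ grows slowly enough, *every* sequence of deterministic rules on $\mathbb R^N$ satisfies the assumption along a subsequence, after a rotation. For the tree, our exact results concern the *noisy perceptron*

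$$m=(1-2\nu_0)\operatorname{sgn}x^{(1)},\qquad 0\le\nu_0\le\tfrac12, \tag{4}$$

which also arises from a deterministic rule.

We call $\nu=(1-|m|)/2$ the local error rate, and set $\lambda_{\min}=E\nu$. A *fixed network* is a linear combination, not depending on $N$ or $K$, of a constant and finitely many indicators of half-spaces involving finitely many coordinates. Fixed networks are dense in $L^2$ of the Gaussian sequence, by martingale convergence and the universal approximation theorem (Hornik, 1991).

## 3. Two Bounds on the Log-Loss

Suppose that a label has mean $m$ and a mixture of hypotheses has mean output $g$. The expected log-loss of the mixture is

$$\ell(m,g)=-\sum_{y=\pm1}\frac{1+ym}2\log\frac{1+\tau yg}2 .$$

Its minimum over $|g|\le1$ is attained at $g_\beta=\max\{-1,\min\{1,m/\tau\}\}$. With $\nu_\beta=1/(1+e^\beta)$, the minimum equals $H(\nu)$ if $\nu\ge\nu_\beta$, and $\beta\nu+\log z_\beta$ otherwise. Since $H(\nu_\beta)=\beta\nu_\beta+\log z_\beta$, its mean is

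$$S(\beta):=E\,\ell(m,g_\beta)=\beta E\min\{\nu,\nu_\beta\}+I(\beta)+\log z_\beta , \tag{5}$$

where

$$I(\beta)=E\big(H(\nu)-H(\nu_\beta)\big)_+ .$$

One may think of $I(\beta)$ as the information per example needed to push the training error down to $\nu_\beta$ wherever the local error rate is higher.

LEMMA 1. *Let Assumption A hold. For any prior on the networks, let $g_i(x)$ be the posterior mean of $h(x)$ after $i$ examples. Then, uniformly in the prior,*

$$S_n(\beta)\ge S(\beta)+\frac{\tau^2}{8n}\sum_{i=0}^{n-1}E(g_i-g_\beta)^2-o(1).$$

PROOF. By the chain rule, $nS_n=\sum_iE[-\log((1+\tau yg_i(x))/2)]$, where $(x,y)$ is a fresh example. The label enters the $i$th term only through

$$-y\operatorname{artanh}(\tau g_i)=-y\sum_{j\text{ odd}}\tau^jg_i^j/j .$$

Each $g_i^j$ is an average of members of $\mathcal G_{jK}$. By Assumption A and dominated convergence, replacing $y$ by $m$ costs $o(1)$, uniformly in $i$ and in the prior. The term then becomes $E\,\ell(m,g_i)$. Finally $\partial_g^2\ell\ge\tau^2/4$, so $\ell(m,g)\ge\ell(m,g_\beta)+\tau^2(g-g_\beta)^2/8$. □

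The next lemma allows us to perturb hypotheses without controlling their empirical errors uniformly.

LEMMA 2. *Suppose that two priors can be coupled so that almost every coupled pair satisfies $\Pr_x\{h(x)\ne\tilde h(x)\}\le\eta<1$. Then, for every rule, their free energies differ by at most $\beta(\beta+1)/\log(1/\eta)$.*

PROOF. Let $\Pi$ be the coupling, $Z$ and $\tilde Z$ the two partition functions, and $\Delta$ the number of sample points at which $h\ne\tilde h$. Put $dQ=Z^{-1}e^{-\beta\Lambda(h)}d\Pi$, so that $\mathrm{KL}(Q\|\Pi)\le\beta n$. The Gibbs variational principle gives

$$-\log\tilde Z\le\beta E_Q\Lambda(\tilde h)+\mathrm{KL}(Q\|\Pi)\le-\log Z+\beta E_Q\Delta .$$

With $u=\log(1/\eta)$, the same principle gives $uE_Q\Delta\le\beta n+\log E_\Pi e^{u\Delta}$. By Jensen's inequality, the last term has expectation at most $n\log(1+\eta e^u)\le n$. This proves one inequality, and the other is symmetric. □

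## 4. The Thermodynamic Limit

Lemma 1 uses only the fact that the predictive distribution is a mixture, so one would not expect it to be sharp. Our main result is that wide networks attain it.

THEOREM 1. *Let Assumption A hold, with arbitrary $m$ for the fully connected network, and with $m$ given by (4) for the tree. Then*

$$U_n(\beta)\to\beta\lambda_{\min}+\log z_\beta . \tag{6}$$

*If $I(\beta)<R$, then $S_n(\beta)\to S(\beta)$. In particular, if $n/d\to\alpha\in(0,\infty)$, then for every $\beta$*

$$U_n(\beta)-S_n(\beta)\to E\big[\mathrm{kl}(\nu\,\|\,\nu_\beta)\,1\{\nu>\nu_\beta\}\big], \tag{7}$$

*where $\mathrm{kl}$ is the binary relative entropy.*

The gap (7) is independent of $\alpha$, and vanishes only if $\nu\le\nu_\beta$ almost surely. For the ball rule, $\nu$ is uniform on $[0,\frac12]$ and $\lambda_{\min}=\frac14$. The derivative of $S(\beta)-\log z_\beta$ is $E\min\{\nu,\nu_\beta\}=\nu_\beta(1-\nu_\beta)$. Integrating from $\beta=0$, we find for every $\alpha$ that

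$$S_n(\beta)\to\tfrac12\tanh(\beta/2)+\log z_\beta,\qquad U_n(\beta)\to\beta/4+\log z_\beta . \tag{8}$$

Thus the bound fails to be tight at every temperature.

Meir and Merhav work under a structural hypothesis, their Assumption 1. It asks that the integral in (1) have the form $C_d\int dq\,e^{-dG(q)-\beta n\bar\lambda(q)}$, with $q$ finite-dimensional and $C_d$ polynomial in $d$. Their derivation uses only $\log C_d=o(d)$. By (6), our examples have this form with a subexponential prefactor, taking $G=0$ and $\bar\lambda(q)=q\in[\lambda_{\min},1]$.

Insisting on a polynomial prefactor does not restore tightness. Appendix A gives a deterministic rule with $m=0$ for which one can take $G=0$, $\bar\lambda(q)=\frac12$ and a prefactor tending to one. For this rule $S_n\to\log2$, while $U_n\to\log(2\cosh(\beta/2))$.

The proof rests on the following mechanism. Raising nearly all thresholds to $t\approx\sqrt{2\log K}$ costs only $O(K\log K)=o(d)$ nats. A bounded number of these units then fire on a typical input, and each is sensitive to rotations of its weight vector by an angle of order $1/t$. Every weight can therefore carry $\log t\approx\frac12\log\log K$ nats. This sensitivity of rarely firing units underlies the polytopes of Nazarov (2003), the memorizing networks of Vershynin (2020), and the capacity of a single perceptron with large negative margin (Montanari, et al., 2021). What we have to show is that such units *jointly* act as a fresh source of randomness on each example, at the level of large deviations.

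We first set up the decoupling statement. Let $A(x)$ be a fixed network with $K_0$ units, let $\mu\ge1$ be fixed, and put $K'=K-K_0$. Define $t$ and $\theta$ by

$$\bar\Phi(t)=p:=\mu/K',\qquad \theta=(\log t)/t .$$

Then $t^2\sim2\log K$ and $\log(1/\theta)\sim\frac12\log\log K$.

Write $w=(w_1,\dots,w_{K'})$ for the weight vectors of the remaining units, and $s_k=1\{w_k\cdot x>t\}$. Let $\mathcal W$ be the set of $w$ for which every coordinate of every $w_k$, and every product $w_k\cdot w_l$ with $k\ne l$, is at most $N^{-1/3}$ in absolute value. Each of these polynomially many conditions fails with probability at most $2e^{-N^{1/3}/2}$, so $P(\mathcal W)\to1$.

For $w,w'\in\mathcal W$, with bits $s$ and $s'$, call $(k,l)$ *matched* if $\|w_k-w'_l\|\le\theta$. For large $N$, no vector belongs to two matched pairs. Consider the pair $(y,A)$, each matched pair $(s_k,s'_l)$, and each unmatched bit. Let $E_0$ denote expectation when these objects keep their individual laws but are made independent.

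LEMMA 3. *Under Assumption A,*

$$E\,\phi(y,A,s,s')-E_0\,\phi(y,A,s,s')\to0,$$

*uniformly over $w,w'\in\mathcal W$ and over functions with $|\phi|\le1$.*

The lemma is proved in Appendix B. We combine it with a second moment argument, truncated on all subsets of units as in multiple-access resolvability (Steinberg, 1998). Following Frieze (1990), we then use concentration to pass from a small probability to the mean.

PROOF OF THEOREM 1. *Step 1: prior mass.* Suppose that we require a bounded number of weight vectors, and any of the scalar parameters, to lie within $K^{-2}$ of prescribed values, the scalar values being $O(\sqrt{\log K})$. This event has prior probability at least

$$\exp\{-O(N\log K)-O(K\log K)\}=e^{-o(n)} . \tag{9}$$

Choose a fixed network with nonzero values whose sign approximates $\operatorname{sgn}m$ in probability on $\{m\ne0\}$. For the tree, one unit suffices. Prescribe its parameters, and prescribe the value zero for all other output weights. By (9) and Assumption A, hypotheses with error below $\lambda_{\min}+\varepsilon$ have prior mass $e^{-o(n)}$, for each $\varepsilon>0$. Assumption A also gives $\bar\lambda(h)\ge\lambda_{\min}-o(1)$ uniformly in $h$. This proves (6).

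Since $\beta\nu+\log z_\beta-H(\nu)=\mathrm{kl}(\nu\|\nu_\beta)$, Eq. (7) follows from (6) and $S_n\to S$. In view of Lemma 1, it remains to prove $\limsup S_n\le S$ when $I(\beta)<R$.

*Step 2: a subfamily of networks.* For a fixed network $A$ put

$$g(x)=2\Pr\{\mathrm{Poisson}(\mu)>A(x)\}-1 .$$

We can make $E|g-g_\beta|$ arbitrarily small. Indeed, for large $\mu$ all atoms of the Poisson law are small. Hence a bounded half-integer-valued function of $m$, used in place of $A$, approximates $g_\beta$ uniformly. Approximate this function in $L^2$ by a fixed network, and shift the constant term slightly so that none of the finitely many values of $A$ is an integer. For the tree, the single unit $1\{x^{(1)}>0\}$ again suffices.

For $y,h=\pm1$ define

$$r=\frac{1+\tau yh}{1+\tau yg},\qquad \iota(m,g)=\sum_{y,h}\frac{1+ym}2\,\frac{1+hg}2\;r\log r .$$

Both $\iota$ and $\ell$ are continuous on $[-1,1]^2$. If $|m|\ge\tau$, then $\iota(m,g_\beta)=0$. Otherwise $\iota(m,g_\beta)$ is the mutual information across a binary symmetric channel with crossover probability $\nu_\beta$ and output mean $m$, namely $H(\nu)-H(\nu_\beta)$. Hence $E\iota(m,g_\beta)=I(\beta)$. Given $\varepsilon>0$, we may therefore fix $\mu$ and $A$ so that

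$$E\,\ell(m,g)\le S(\beta)+\varepsilon,\qquad E\,\iota(m,g)<R . \tag{10}$$

From now on, define $g$ with the Binomial$(K',p)$ law in place of the Poisson law. This changes it by $o(1)$ uniformly.

Consider the networks

$$h_w(x)=\operatorname{sgn}\Big(\sum_{k\le K'}s_k-A(x)\Big).$$

Condition the prior on all parameters other than $w$ being within $K^{-2}$ of their values in $h_w$. By (9), $S_n$ exceeds the stochastic complexity of the conditioned prior by at most $o(1)$. Under the conditioning, the probability over $x$ that some hidden bit differs from its value in $h_w$ is $O(1/K)$. If none differs, the output is $h_w(x)$ for large $K$, because $A$ avoids the integers. Lemma 2, Assumption A and (10) now give

$$S_n\le S(\beta)+\varepsilon-\frac1nEY+o(1),\qquad Y=\log\int dP(w)\prod_{i=1}^nr_w(x_i,y_i), \tag{11}$$

where $r_w$ is $r$ evaluated at $h=h_w(x)$. We must bound $EY$ from below.

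*Step 3: the information in a subset of units.* The ratio $r_w$ is a function of $(y,A,s)$, and $E_0[r_w\mid y,A]=1$. For $B\subset\{1,\dots,K'\}$ put

$$r_{w,B}=E_0[r_w\mid y,A,(s_k)_{k\in B}],\qquad J_{|B|}=E_0[r_w\log r_{w,B}].$$

All these ratios lie in $[e^{-\beta},e^\beta]$. Write $J=J_{K'}$. By (10) and Assumption A, $J$ tends to a limit smaller than $R$.

Under the law with density $r_w$ with respect to $E_0$, the bits are exchangeable given $(y,A)$. The increment $J_{j+1}-J_j$ is the mean relative entropy, with respect to Bernoulli$(p)$, of the law of $s_{j+1}$ given $(y,A,s_1,\dots,s_j)$. By exchangeability and convexity of relative entropy, these increments are nondecreasing. Since $J_0=0$, we obtain Han's inequality

$$J_j\le jJ/K' . \tag{12}$$

*Step 4: two moments.* Let $T_w$ be the event that

$$\sum_{i=1}^n\log r_{w,B}(x_i,y_i)\le n\big(|B|J/K'+\varepsilon\big)\quad\text{for every }B,$$

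and let

$$X=\int_{\mathcal W}dP(w)\,1_{T_w}\prod_ir_w(x_i,y_i)\le e^Y .$$

Lemma 3 with $w'=w$ gives $Er_w=1+o(1)$ and $E[r_w\log r_{w,B}]=J_{|B|}+o(1)$, uniformly in $w\in\mathcal W$ and $B$. Tilt the law of each example by $r_w/Er_w$. By (12) and Hoeffding's inequality, $T_w$ fails under the tilted law with probability at most $2^Ke^{-n\varepsilon^2/(8\beta^2)}\to0$. Therefore

$$EX\ge e^{-o(n)} . \tag{13}$$

Now take $w,w'\in\mathcal W$, and let $B,B'$ be their sets of matched indices, so that $|B|=|B'|$. Integrating out the unmatched bits and applying the Cauchy–Schwarz inequality,

$$E_0\frac{r_wr_{w'}}{\sqrt{r_{w,B}\,r_{w',B'}}}=E_0\sqrt{r_{w,B}\,r_{w',B'}}\le1 .$$

By Lemma 3, the true expectation of this ratio is at most $1+o(1)$. On $T_w\cap T_{w'}$, the product of its denominators over the sample is at most $e^{n(|B'|J/K'+\varepsilon)}$. Hence

$$E\Big[1_{T_w\cap T_{w'}}\prod_ir_w(x_i,y_i)\,r_{w'}(x_i,y_i)\Big]\le e^{n|B'|J/K'+\varepsilon n+o(n)} .$$

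A spherical cap of Euclidean radius $\theta\le1$ has measure at most $\theta^{N-1}$. For fixed $w$, the vectors $w'_l$ therefore fall within $\theta$ of some $w_k$ independently under the prior, each with probability at most $K\theta^{N-1}$. Integrating over $w'$ and $w$,

$$EX^2\le e^{\varepsilon n+o(n)}\big(1+K\theta^{N-1}e^{nJ/K'}\big)^{K'} .$$

Here $-\log(K\theta^{N-1})\sim\frac12N\log\log K$. Since $\lim J<R$, Eq. (2) shows that the bracket is eventually at most 2. As $K=o(n)$, we conclude that

$$EX^2\le e^{\varepsilon n+o(n)} . \tag{14}$$

*Step 5: concentration.* By (13), (14) and the Paley–Zygmund inequality, $Y\ge-o(n)$ with probability at least $e^{-\varepsilon n-o(n)}$. Changing one example changes $Y$ by at most $2\beta$. The bounded differences inequality (McDiarmid, 1989) thus gives $\Pr\{Y\ge EY+u\}\le e^{-u^2/(2\beta^2n)}$ for $u\ge0$. Comparing the two statements,

$$EY\ge-\beta\sqrt{2\varepsilon}\,n-o(n).$$

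Insert this in (11) and let $\varepsilon\to0$. □

## 5. Tree Networks and the Sample Size Needed for Tightness

For the tree, both the scale $d\log\log K$ and the factor $\frac12$ in (2) are exact. We prove this by a covering argument that uses two known results.

The first is the noise stability theorem of Peres (2004), as extended to product distributions by Blais, et al. (2010). Given independent bits with arbitrary biases, resample each one independently with probability $\varepsilon$. Then any linear threshold function of the bits changes with probability $O(\sqrt\varepsilon)$, with an absolute constant. The same bound holds for unequal resampling probabilities $\varepsilon_k\le\varepsilon$. Indeed, the correlation of the two outputs is $\sum_B\hat h(B)^2\prod_{k\in B}(1-\varepsilon_k)$ in the orthonormal product basis, and this is nonincreasing in each $\varepsilon_k$.

The second is that a class of VC dimension $V$ has, under any distribution, an $\eta$-net of size $(2/\eta)^{O(V)}$ (Haussler, 1995). Distances here are probabilities of disagreement.

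LEMMA 4. *For fixed $\eta\in(0,1)$ and large $N,K$, the tree networks have an $\eta$-net of $M$ networks with*

$$\log M\le d\big(\tfrac12\log\log K+C_\eta\big).$$

*For tree networks with all $b_k=0$, one can take $\log M\le C_\eta d$.*

PROOF. Put $T=2\sqrt{\log K}$. Replace the units with $|b_k|>T$ by constants, and round the other thresholds toward zero to multiples of $K^{-2}$. The output changes with probability at most $2/K$, and there remain $e^{O(K\log K)}=e^{o(d)}$ choices of thresholds.

Next move each $w_k$ to the nearest point of a $\rho$-net of its sphere, where $\rho=\varepsilon/(1+T)$. There are at most $(3/\rho)^d$ choices. Consider a unit with threshold $b$ and firing probability $p$, whose old and new weight vectors have inner product $q$. Let $\varphi_u$ be the standard bivariate normal density with correlation $u$. By Eq. (18) of Appendix B, the old and new bits satisfy

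$$\Pr\{s=1,\ s'=0\}=\int_q^1\varphi_u(b,b)\,du\le\frac{\arccos q}{2\pi}\,e^{-b^2/2}\le C\rho(1+|b|)\,p(1-p).$$

The two bits have the same marginal law. Hence $s'$ is distributed as the result of resampling $s$ with probability at most $C\varepsilon$. Different units are independent, since they see disjoint blocks. The output therefore changes with probability $O(\sqrt\varepsilon)$, which is below $\eta/3$ for a suitable $\varepsilon$.

For each hidden layer so obtained, the output functions form a class of VC dimension at most $K+1$. Its $\eta/3$-net contributes $O_\eta(K)$ to $\log M$. Since $\log(1+T)=\frac12\log\log K+O(1)$, the first claim follows. For the second, take $T=0$. □

THEOREM 2. *Consider tree networks with any prior and any sequence of rules. If $R=0$, then $U_n-S_n\to0$. If the prior sets all $b_k=0$ and $n/d\to\alpha$, then $\limsup(U_n-S_n)$ tends to zero as $\alpha\to\infty$.*

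PROOF. Map each hypothesis to a nearest point of the net. This changes $U_n$ by at most $\beta\eta$, and $S_n$ by at most the amount in Lemma 2. On the net, Hoeffding's maximal inequality gives $E\max_h(\bar\lambda(h)-\Lambda(h)/n)\le\sqrt{(\log M)/(2n)}$. Thus

$$0\le U_n-S_n\le\beta\eta+\frac{\beta(\beta+1)}{\log(1/\eta)}+\beta\sqrt{\frac{\log M}{2n}} .$$

Apply Lemma 4, take the stated limits, and then let $\eta\to0$. □

For the noisy perceptron, Theorems 1 and 2 are the two ends of a single formula.

THEOREM 3. *Consider the tree with the prior $P$, under Assumption A with $m$ given by (4). For $R\in[0,\infty]$, let $\delta_R\in[0,\nu_0]$ solve $H(\delta_R)=(H(\nu_0)-R)_+$, and put*

$$\hat\nu=\min\{\nu_0,\max\{\nu_\beta,\delta_R\}\}.$$

*Then, for every $0<\beta<\infty$,*

$$S_n(\beta)\to\beta\hat\nu+H(\nu_0)-H(\hat\nu)+\log z_\beta . \tag{15}$$

PROOF. For $R=0$, use Theorem 2 and (6). If $R>0$ and $\nu_\beta>\delta_R$, then $I(\beta)<R$, and Theorem 1 gives (15).

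In the remaining case, $0<\nu_\beta\le\delta_R<\nu_0$ and $R<\infty$. We must show that $F_n(\beta)\to\beta\delta_R+R$. Define $\beta_R\in(0,\beta]$ by $\nu_{\beta_R}=\delta_R$, and write $F(b)=S(b)-\log z_b$. Near $\beta_R$ we have $F(b)=H(\nu_0)-\log z_b$, so

$$F(\beta_R)=\beta_R\delta_R+R,\qquad F'(\beta_R)=\delta_R .$$

The functions $F_n$ are concave, and by Theorem 1 they converge to $F$ on $(0,\beta_R)$. Extrapolate the chord through two points below $\beta_R$, and then let both points tend to $\beta_R$. This gives $\limsup F_n(\beta)\le\beta\delta_R+R$.

For the lower bound, let $\Lambda_*$ be the least number of sample errors over the net of Lemma 4. Lemma 1, applied at $\beta_R$ to the uniform prior on the net, gives

$$\frac{\beta_RE\Lambda_*+\log M}{n}\ge F(\beta_R)-o(1).$$

Since $(\log M)/n\le R+o(1)$, it follows that $E\Lambda_*/n\ge\delta_R-o(1)$. Let $\tilde F_n$ be the free energy of the image of $P$ on the net. A second application of Lemma 1 gives

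$$\tilde F_n(\beta)\ge\tilde F_n(\beta_R)+(\beta-\beta_R)E\Lambda_*/n\ge\beta\delta_R+R-o(1).$$

Return to $F_n$ by Lemma 2, and let $\eta\to0$. □

Take $\nu_0=\frac12$. For every $\beta>0$ and $R>0$ we have $\nu_\beta\le\hat\nu<\frac12$. Since $\beta u-H(u)$ is strictly increasing for $u\ge\nu_\beta$, the limit (15) is strictly below (6). Together with Theorem 2, this shows that *for the tree with prior $P$, the thermodynamic bound is tight for all rules if and only if $n/(d\log\log K)\to\infty$.*

The number $\delta_R$ is Shannon's distortion-rate function for the label noise. Eq. (15) is the free energy of a random code of rate $R$, with the freezing transition of the random energy model (Derrida, 1981) at $\beta_R$. Tree networks have been studied as lossy codes by the replica method (Mimura & Okada, 2006). Here the code is not designed: the posterior selects the thresholds and output weights that produce it.

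## 6. On the Temperatures for Compression and for Prediction

Minimizing the limit (6) of the bound gives $\beta^*=\log((1-\lambda_{\min})/\lambda_{\min})$, the value found by Meir and Merhav. The true limit behaves differently, since

$$S'(\beta)=-E(\nu_\beta-\nu)_+\le0 .$$

Lowering the temperature never lengthens the code, even for an unrealizable rule. Moreover $\nu_{\beta^*}=E\nu$. By (7), for $0<\lambda_{\min}<\frac12$, the bound is therefore tight at its own minimizer only if $\nu$ is constant.

Prediction is affected in the opposite direction. Let $e_i$ be the expected error of a network drawn from the posterior after $i$ examples.

THEOREM 4. *Under the hypotheses of Theorem 1, with $I(\beta)<R$,*

$$\frac1n\sum_{i=0}^{n-1}e_i\to\lambda_{\min}+\frac12E\Big[|m|\Big(1-\frac{|m|}\tau\Big)_+\Big]. \tag{16}$$

*If $m\ne0$ almost surely, the corresponding average error of the posterior majority vote tends to $\lambda_{\min}$.*

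PROOF. Lemma 1 and Theorem 1 give $n^{-1}\sum_iE(g_i-g_\beta)^2\to0$. By Assumption A, $e_i=\frac12(1-E[mg_i])+o(1)$ uniformly in $i$. The average therefore tends to $\frac12(1-E[mg_\beta])$, which is (16).

If $m\ne0$ almost surely, then $\operatorname{sgn}g_i$ tends to $\operatorname{sgn}m$ in probability, on average over $i$. Approximating $\operatorname{sgn}m$ by the sign of a fixed network and using Assumption A proves the last claim. □

For the ball rule, (16) equals $\frac14+\frac1{12}\tanh^2(\beta/2)$ at every $\alpha$. As $\beta$ runs from $0$ to $\infty$, the limiting code length falls strictly from $\log2$ to $\frac12$, while the error of a sampled network rises strictly from $\frac14$ to $\frac13$. The two criteria rank all temperatures in exactly opposite orders. For constant $\nu$, Eq. (16) tends as $\beta\to\infty$ to the value $2\nu(1-\nu)$ found by Harel, et al. (2024). Here it occurs with one hidden layer and any fixed number of examples per weight.

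## 7. Discussion

We have shown that the thermodynamic bound need not become tight for unrealizable rules as the number of examples per weight grows. For the wide networks and rules of Theorem 1, the stochastic complexity in the thermodynamic limit takes the smallest value that any prior on the class could give. For trees the answer depends on the hidden thresholds. Without them $\alpha\to\infty$ is enough, and with them $\alpha$ must outgrow $\log\log K$.

Several questions remain. For fully connected networks we have not determined the limit when $I(\beta)>R$. The counting argument of Baum & Haussler (1989) gives tightness once $n/(d\log K)\to\infty$, but Lemma 4 relies on the independence of the hidden units and does not cover the intermediate range. Our exact formulas concern rules whose learnable part costs $o(d)$ nats, and it would be interesting to combine the present effect with a nontrivial entropy function $G$. Theorem 4 is a statement about averages over the sample size, and we have not treated $\beta=\infty$. Finally, $\log\log K$ grows very slowly. The results limit what can be proved in general, but they do not predict a large effect at practical widths and large $\alpha$.

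## Appendix A

We verify here the claims made about Assumption A.

*The ball rule.* A function in $\mathcal G_{jK}$ depends only on the projection $x_V$ of $x$ on a subspace $V$. We may take $V$ to contain the first axis and to have dimension $D=jK+1=o(N)$. Write

$$\|x\|^2-N=\big(\|x_V\|^2-D\big)+\big(\|x_{V^\perp}\|^2-(N-D)\big).$$

After division by $\sqrt{2N}$, the first term tends to zero in probability. The second is independent of $x_V$ and asymptotically standard normal. Hence $E[y\mid x_V]-m\to0$ in $L^1$, at a rate that does not depend on $V$.

*A deterministic rule for the tree.* The input dimension is now $d$, and $jK=o(d)$ always holds. The same argument shows that

$$y=\operatorname{sgn}x^{(1)}\cdot\operatorname{sgn}\Big(\Phi^{-1}(1-\nu_0)-\frac{\|x\|^2-d}{\sqrt{2d}}\Big)$$

satisfies Assumption A with $m$ given by (4).

*A rule with nearly constant error.* For given $N$ and $K$, the set $\mathcal G_{K^2}$ is totally bounded in $L^2$, while $y=\operatorname{sgn}\sin(\omega x^{(1)})$ tends weakly to zero as $\omega\to\infty$. Choose $\omega$ so that $|E[y\psi]|\le d^{-2}$ on this set. Then Assumption A holds with $m=0$. For $n/d\to\alpha$, the integral in (1) equals $(1+o(1))e^{-\beta n/2}$.

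*Arbitrary rules.* Rotating the rule changes neither $S_n$ nor $U_n$ for the fully connected network. The following statement therefore brings any sequence of deterministic rules within the scope of Theorem 1, for slowly growing width.

PROPOSITION. *Let $f_N:\mathbb R^N\to\{\pm1\}$ be measurable. Every subsequence has a further subsequence along which, after a rotation of each $f_N$, Assumption A holds whenever $K\to\infty$ slowly enough.*

PROOF. Put

$$v_N(j)=\sup_{\psi\in\mathcal G_j}\big(2E[f_N\psi]-E\psi^2\big)\in[0,1],$$

and choose $\psi_{N,j}$ within $1/N$ of the supremum. List the normals of the half-spaces of $\psi_{N,1},\psi_{N,2},\dots$ in order, and rotate so that the $i$th normal involves only the first $i$ coordinates. By compactness and a diagonal argument, we may pass to a subsequence along which $f_N\to m$ weakly in $L^2$, and $\psi_{N,j}\to\psi_j$ in $L^2$ for every $j$. Then $|m|\le1$, and

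$$\lim_Nv_N(j)=2E[m\psi_j]-E\psi_j^2\le Em^2\quad\text{for every }j. \tag{17}$$

Suppose that $E[(f_N-m)\chi_N]\ge\delta>0$ infinitely often, with $\chi_N\in\mathcal G_j$ for some fixed $j$. Let $m'$ be a fixed network close to $m$ in $L^2$, and put $\psi=m'+\delta\chi_N$. Then

$$2E[f_N\psi]-E\psi^2\ge2E[f_Nm']-Em'^2+2\delta E[(f_N-m')\chi_N]-\delta^2 .$$

If $m'$ is close enough to $m$, the right side exceeds $Em^2+\delta^2/2$ infinitely often. Clipping $\psi$ to $[-1,1]$ can only increase the left side, which equals $1-E(f_N-\psi)^2$. This contradicts (17).

Thus $\sup_{\psi\in\mathcal G_j}|E[(f_N-m)\psi]|\to0$ for every fixed $j$, and hence also for some sequence $j=j_N\to\infty$. It suffices to take $K^2\le\min\{j_N,N\}$. □

## Appendix B

In this appendix we prove Lemma 3, using a form of the normal comparison inequality (Plackett, 1954; Berman, 1964).

Let $\zeta_1,\zeta_2,\dots$ be finitely many jointly Gaussian standard variables with correlations $q_{ij}$, and let $\sigma_i=1\{\zeta_i>b_i\}$. Plackett's identity states that the derivative of the Gaussian density in $q_{ij}$ equals its mixed derivative in $\zeta_i$ and $\zeta_j$. For two variables it gives

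$$\operatorname{Cov}(\sigma_i,\sigma_j)=\int_0^{q_{ij}}\varphi_u(b_i,b_j)\,du,\qquad \varphi_u(b,b)=\frac{e^{-b^2/(1+u)}}{2\pi\sqrt{1-u^2}} . \tag{18}$$

Let $\chi$ be a function of the bits with $|\chi|\le1$. Its mixed second differences are at most 4 in absolute value, so integration by parts gives

$$|\partial E\chi/\partial q_{ij}|\le4\varphi_{q_{ij}}(b_i,b_j).$$

Partition the variables into blocks, and multiply all correlations between different blocks by a factor running from 0 to 1. The matrix stays positive definite, being a convex combination of the original matrix and its block-diagonal part. Integrating along this path and using (18),

$$\big|E\chi-E_{\text{independent blocks}}\,\chi\big|\le4\sum|\operatorname{Cov}(\sigma_i,\sigma_j)| , \tag{19}$$

where the sum is over pairs in different blocks. Singular correlation matrices are covered by continuity.

PROOF OF LEMMA 3. Write $\phi=\phi_0+y\phi_1$, where $\phi_0$ and $\phi_1$ are functions of $(A,s,s')$ bounded by one, and so belong to $\mathcal G_{2K}$. Given $\varepsilon>0$, choose a fixed network, clipped to $[-1,1]$, whose value $m'$ satisfies $E|m-m'|\le\varepsilon$.

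By Assumption A, replacing $y$ by $m'$ changes $E\phi$ by at most $\varepsilon+o(1)$. The same holds for $E_0\phi$, since averaging $\phi_1$ over the decoupled bits leaves a function of $A$ alone.

Now apply (19) to $\chi=\phi_0+m'\phi_1$. The half-spaces of $A$ and $m'$ form one block, each matched pair forms a block, and each unmatched bit forms a block. Below, constants may depend on $\mu$, $A$ and $m'$. We use $Kp=O(1)$, $e^{-t^2/2}\le Ctp$ and $t=O(\sqrt{\log N})$. The pairs in (19) are of three kinds.

(i) *A half-space of $A$ or $m'$, and a bit of $s$ or $s'$.* The definition of $\mathcal W$ gives $|q|\le CN^{-1/3}$. In this range $\varphi_u(t,b)\le Ce^{-t^2/2}$. There are $O(K)$ such pairs, so their total contribution is $O(tN^{-1/3})$.

(ii) *Two bits of $s$ or $s'$ with $|q|\le t^{-3}$.* For large $N$ this includes all pairs within $s$ and all pairs within $s'$. In this range $\varphi_u(t,t)\le Ce^{-t^2}\le Ct^2p^2$, so each covariance is at most $Cp^2/t$ in absolute value. The $O(K^2)$ pairs contribute $O(1/t)$.

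(iii) *A pair $(s_k,s'_l)$ that is not matched and has $|q|>t^{-3}$.* Suppose that a given $k$ has $D$ such partners. Summing them with suitable signs gives

$$Dt^{-3}\le\Big\|\sum\pm w'_l\Big\|\le\big(D+D^2N^{-1/3}\big)^{1/2},$$

so $D\le2t^6$ for large $N$. For each partner, $1-q\ge\theta^2/2$. Since $\bar\Phi(u)e^{u^2/2}$ is decreasing,

$$\Pr\{s_k=s'_l=1\}\le\Pr\{(w_k+w'_l)\cdot x>2t\}\le p\exp\Big(-\frac{t^2}2\,\frac{1-q}{1+q}\Big)\le p\,e^{-(\log t)^2/8}.$$

These pairs therefore contribute at most $2Kt^6\big(p^2+pe^{-(\log t)^2/8}\big)$.

All three contributions tend to zero, uniformly in $w,w'\in\mathcal W$. Since $\varepsilon$ is arbitrary, the lemma follows. □

## References

- Barbier, J., Camilli, F., Nguyen, M.-T., Pastore, M., & Skerk, R. (2025). Statistical mechanics of extensive-width Bayesian neural networks near interpolation, arXiv:2505.24849.
- Baum, E.B., & Haussler, D. (1989). What size net gives valid generalization? *Neural Computation*, 1:151–160.
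- Berman, S.M. (1964). Limit theorems for the maximum term in stationary sequences, *Ann. Math. Statist.*, 35:502–516.
- Blais, E., O'Donnell, R., & Wimmer, K. (2010). Polynomial regression under arbitrary product distributions, *Machine Learning*, 80:273–294.
- Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems, *Phys. Rev. B*, 24:2613–2626.
- Frieze, A.M. (1990). On the independence number of random graphs, *Discrete Math.*, 81:171–175.
- Grünwald, P., & Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification, *Machine Learning*, 66:119–149.
- Grünwald, P., & van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it, *Bayesian Analysis*, 12:1069–1103.
- Harel, I., Hoza, W.M., Vardi, G., Evron, I., Srebro, N., & Soudry, D. (2024). Provable tempered overfitting of minimal nets and typical nets, arXiv:2410.19092.
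- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory A*, 69:217–232.
- Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks, *Neural Networks*, 4:251–257.
- McDiarmid, C. (1989). On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge University Press.
- Meir, R., & Merhav, N. (1995). On the stochastic complexity of learning realizable and unrealizable rules, *Machine Learning*, 19:241–261.
- Mimura, K., & Okada, M. (2006). Statistical mechanics of lossy compression using multilayer perceptrons, *Phys. Rev. E*, 74:026108.
- Montanari, A., Zhong, Y., & Zhou, K. (2021). Tractability from overparametrization: the example of the negative perceptron, arXiv:2110.15824.
- Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure, in *Geometric Aspects of Functional Analysis*, Springer.
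- OpenAI (2026). The free energy of the spherical random perceptron, preprint, github.com/openai/math.
- Peres, Y. (2004). Noise stability of weighted majority, arXiv:math/0412377.
- Plackett, R.L. (1954). A reduction formula for normal multivariate integrals, *Biometrika*, 41:351–360.
- Rissanen, J. (1986). Stochastic complexity and modeling, *Ann. Statist.*, 14:1080–1100.
- Steinberg, Y. (1998). Resolvability theory for the multiple-access channel, *IEEE Trans. Inform. Theory*, 44:472–487.
- Vershynin, R. (2020). Memory capacity of neural networks with threshold and ReLU activations, arXiv:2001.06938.
- Zhu, X., Ohannessian, M.I., & Srebro, N. (2026). Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification, arXiv:2603.22644.
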